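# A Topological Criterion for Zero Variance in Neural Wave Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural wave functions for electrons apply determinants to the output of a permutation-equivariant network. Whether one determinant suffices in principle has been asked since the introduction of FermiNet. This paper answers the question for the two quantities on which variational Monte Carlo depends: the energy and the variance of the local energy. For a nondegenerate molecular ground state, the answer is decided by a second Stiefel–Whitney class on the set where the state is nonzero. If the class vanishes, one real determinant can drive both the energy error and the variance to zero. If it does not, the least variance compatible with energy error $\delta$ is $\exp(\Theta(1/\delta))$, and the lower bound holds for networks of every size. The second case is generic once there are two electrons of each spin, and it is proved to occur for beryllium-like ions of large nuclear charge. Two real determinants, or one complex determinant, always suffice. The same argument shows that the two fixed determinants in the $H^2$ completeness theorem of Carleo and Rossi cannot be reduced to one.

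**Keywords:** universal approximation, equivariant networks, neural wave functions, Sobolev approximation, characteristic classes

## 1 Introduction

A neural model of an electronic wave function must change sign when two electrons of equal spin are exchanged. Standard architectures enforce this through a factorization
$$
\varphi=\det\circ\,\Phi ,
$$
where an equivariant network $\Phi$ produces a matrix of orbitals with one row per electron [1, 2, 3]. In practice the orbitals are often real, and several determinants are added. Pfau et al. asked how many are necessary [1, Appendix B]. Hutter suggested, with caveats, that the advantage of several determinants reflects limited network capacity and is not a limit of the ansatz [4].

The answer depends on what is to be approximated. Variational Monte Carlo minimizes the energy, which it estimates by averaging a local energy over samples. Convergence of the energy corresponds to approximation in the Sobolev space $H^1$. Convergence of the sampling variance to zero corresponds to approximation in $H^2$. An ansatz can therefore reach the correct energy while the variance of its energy estimate diverges.

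This paper determines when that happens. Let $G$ be the group of equal-spin permutations. A real target $\psi$ determines a vector bundle
$$
\xi_\psi=\big(\{\psi\neq0\}\times\mathbb R^N\big)/G ,
$$
whose sections are the possible orbitals. If its second Stiefel–Whitney class $w_2(\xi_\psi)$ is nonzero, there is a family of surfaces on which $\psi$ stays away from zero, although every single real determinant vanishes somewhere on each of them. Confining this discrepancy to a small region makes it cheap in $H^1$ and exponentially expensive in $H^2$.

The paper makes three contributions. **First**, it proves a dichotomy. One real determinant approaches a nondegenerate ground state with vanishing variance exactly when $w_2(\xi_\psi)=0$. Otherwise, the optimal variance at energy error $\delta$ lies between $e^{c/\delta}$ and $e^{C/\delta}$. **Second**, it finds the exact number of terms needed for $H^2$ universality of real determinants, complex determinants, real Pfaffians, and fixed antisymmetric factors. **Third**, it proves that the exponential case occurs for ground states of the Coulomb Hamiltonian with four electrons.

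Section 2 reviews earlier work. Section 3 proves the criterion and the term counts. Section 4 gives the Coulomb example. Section 5 discusses limitations, and Section 6 concludes.

## 2 Background and Related Work

Early universality results concern pointwise representation. Sorting the particles expresses any antisymmetric function as one determinant, but the resulting orbitals are discontinuous in more than one spatial dimension [1, 4]. Related discontinuities obstruct canonicalization in equivariant learning [5]. Ye et al. showed that $dN+1$ continuous determinants suffice for $N$ particles in $\mathbb R^d$, and asked whether fewer do [6]. Chen and Lu [7] and Fu [8] obtain universality by combining antisymmetric features with flexible outer functions. Pointwise and uniform approximation do not by themselves control energy or variance.

Earlier lower bounds restrict the factorization. Huang, Landsberg, and Lu count dimensions for polynomial orbitals [9]. Zweig and Bruna separate sums of ordinary Slater determinants from the Jastrow ansatz [10]. The lower bounds below allow arbitrary continuous orbitals. They also allow any number of appended hidden-fermion rows [11].

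The closest work is that of Carleo and Rossi [12], who study completeness in both $H^1$ and $H^2$. In three dimensions, they prove that one fixed complex Vandermonde determinant times a symmetric function is complete in $H^1$, and that at most two such terms are needed in $H^2$. The upper bounds here also begin with Vandermonde matrices, but leave one orbital free. The lower bounds show that their second term is necessary, and that learning every orbital does not remove the need for it when the orbitals are real.

The ingredients are classical. Stiefel–Whitney classes of permutation bundles were used by Cohen and Handel to study regular embeddings [13]. Restriction to generic low-dimensional subsets is standard in the topology of Sobolev maps [14]. The logarithmic inequality in Section 3.4 is an averaged form of the Brezis–Gallouët inequality [15]. The Coulomb example uses the asymptotic ground state computed by Friesecke and Goddard [16]. The effect of its $2p^2$ component on the nodes of beryllium is well known [17].

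## 3 Theory

The argument has a topological part, which forces a determinant to vanish, and an analytic part, which measures the cost of those zeros. Constants $c,C>0$ may change from line to line. They may depend on the Hamiltonian and the target, but never on the approximant.

### 3.1 Energy, variance, and backflow determinants

Let $N=N_\uparrow+N_\downarrow$, $X=(\mathbb R^3)^N$, and $G=S_{N_\uparrow}\times S_{N_\downarrow}$. The group acts on $X$ by permuting electrons, and on $\mathbb R^N$ by the corresponding permutation matrices $P_g$. A function is *antisymmetric* if $f(gx)=\operatorname{sgn}(g)f(x)$ for all $g\in G$. For $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $H^2_a(\mathbb F)$ be the antisymmetric subspace of $H^2(X;\mathbb F)$.

**Definition 1 (Backflow determinant).** A backflow determinant over $\mathbb F$ is a function $\det\Phi$, where $h\ge0$ and $\Phi:X\to\mathbb F^{(N+h)\times(N+h)}$ is continuous and satisfies
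$$
\Phi(gx)=(P_g\oplus I_h)\Phi(x).
$$
Let $\mathcal D_K^{\mathbb F}$ be the set of sums of $K$ backflow determinants that belong to $H^2_a(\mathbb F)$.

The $h$ invariant rows represent hidden fermions. Dense and spin-block determinants are both included. A continuous symmetric Jastrow factor can be absorbed into a column. All determinant constructions below use $h=0$.

Consider a molecular Hamiltonian on the antisymmetric subspace of $L^2(X)$,
$$
\mathcal H=-\tfrac12\Delta-\sum_{i,a}\frac{Z_a}{|x_i-R_a|}+\sum_{i<j}\frac1{|x_i-x_j|}.
$$
By Kato's theorems [18, 19], its graph norm is equivalent to the $H^2$ norm, its form norm is equivalent to the $H^1$ norm, and its eigenfunctions are continuous. Assume that the bottom of the spectrum is a simple isolated eigenvalue $E_0$, with real normalized eigenfunction $\psi$. For $\varphi\in H^2_a(\mathbb F)$ with $\|\varphi\|_2=1$, put
$$
\mathcal E(\varphi)=\langle\varphi,\mathcal H\varphi\rangle-E_0,
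\qquad
\operatorname{Var}(\varphi)=\|\mathcal H\varphi\|_2^2-\langle\varphi,\mathcal H\varphi\rangle^2 .
$$
The second quantity is the variance of the local energy $\mathcal H\varphi/\varphi$ under the density $|\varphi|^2$, because $\mathcal H\varphi=0$ almost everywhere on $\{\varphi=0\}$. The object of study is
$$
V_K^{\mathbb F}(\delta)=\inf\big\{\operatorname{Var}(\varphi):\ \varphi\in\mathcal D_K^{\mathbb F},\ \|\varphi\|_2=1,\ \mathcal E(\varphi)\le\delta\big\}.
$$

**Proposition 3.1 (Energy and variance as Sobolev errors).** Choose the phase of a normalized $\varphi$ so that $\langle\psi,\varphi\rangle\ge0$, and let $e=\varphi-\psi$. Then
$$
c\|e\|_{H^1}^2\le\mathcal E(\varphi)\le C\|e\|_{H^1}^2,
$$
$$
c\operatorname{Var}(\varphi)\le\|e\|_{H^2}^2\le C\big(\operatorname{Var}(\varphi)+\mathcal E(\varphi)+\mathcal E(\varphi)^2\big).
$$

*Proof.* Let $\gamma$ be the spectral gap and $a=\langle\psi,\varphi\rangle$. Then
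$$
\|e\|_2^2=2(1-a)\le2(1-a^2)\le2\mathcal E(\varphi)/\gamma .
$$
Also $\mathcal E(\varphi)=\langle e,(\mathcal H-E_0)e\rangle$ and $\operatorname{Var}(\varphi)+\mathcal E(\varphi)^2=\|(\mathcal H-E_0)e\|_2^2$. The two norm equivalences give the claim. ∎

### 3.2 The orbital bundle

Let $f$ be real, continuous, and antisymmetric, and put $U_f=\{f\ne0\}$. The group $G$ acts freely on $U_f$, since $f$ vanishes when two equal-spin electrons coincide. Thus $B_f=U_f/G$ is a smooth manifold carrying the vector bundle
$$
\xi_f=(U_f\times\mathbb R^N)/G .
$$
Its sections are the equivariant maps $U_f\to\mathbb R^N$. It is orientable, because $f$ is a nowhere-zero section of its determinant line bundle. Standard properties of Stiefel–Whitney classes are taken from [20].

**Definition 2 (Twisted function).** The function $f$ is *twisted* if $w_2(\xi_f)\neq0$ in $H^2(B_f;\mathbb Z/2)$.

**Definition 3 (Test manifold).** A *test manifold* consists of a closed manifold $S$, a smooth free action of a subgroup $\Gamma\le G$ on $S$, and a smooth $\Gamma$-equivariant map $\iota:S\to X$. Its bundle is $\xi_S=(S\times\mathbb R^N)/\Gamma$ over $S/\Gamma$.

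The bundle $\xi_S$ depends on the action but not on $\iota$. An obstruction on $S$ therefore survives every equivariant perturbation of $\iota$.

**Proposition 3.2 (Surfaces force zeros).** The function $f$ is twisted if and only if there is a test surface with $\iota(S)\subset U_f$ and $w_2(\xi_S)\ne0$. Every real backflow determinant vanishes somewhere on the image of every test surface with $w_2(\xi_S)\ne0$.

*Proof.* If $\iota(S)\subset U_f$, then $\xi_S$ is a pullback of $\xi_f$. Hence $w_2(\xi_S)\ne0$ implies that $f$ is twisted.

Conversely, a nonzero $w_2(\xi_f)$ pairs nontrivially with a class in $H_2(B_f;\mathbb Z/2)$. Every such class is represented by a map from a closed surface [21], and the map can be taken smooth. Pulling back the covering $U_f\to B_f$ gives the required test surface, with $\Gamma=G$.

If $\det\Phi$ has no zero on $\iota(S)$, the columns of $\Phi\circ\iota$ trivialize $\xi_S\oplus\mathbb R^h$. Then $w_2(\xi_S)=w_2(\xi_S\oplus\mathbb R^h)=0$. ∎

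**Corollary 3.3 (Sphere test).** Let $\tau$ be a product of two disjoint transpositions in $G$. If a smooth map $\iota:S^2\to U_f$ satisfies $\iota(-\theta)=\tau\iota(\theta)$, then $f$ is twisted.

*Proof.* The matrix $P_\tau$ has exactly two eigenvalues $-1$. Over $\mathbb{RP}^2$, the bundle $\xi_S$ is therefore two copies of the tautological line bundle plus a trivial bundle. Its total Stiefel–Whitney class is $(1+a)^2$, where $a$ is the degree-one generator. Thus $w_2=a^2\ne0$. ∎

**Example 1 (Twisting is generic).** Suppose $G$ contains disjoint transpositions $(ij)$ and $(kl)$. Use coordinates $u=x_i-x_j$, $v=x_k-x_l$, and $y$, where $y$ lists the two midpoints and the remaining electrons. Fix $y_0$ with these positions distinct. A real antisymmetric $C^2$ function is odd in $u$ and in $v$, so
$$
f(u,v,y_0)=u^{\mathsf T}Mv+o(|u||v|),\qquad M=\partial_u\partial_vf(0,0,y_0).
$$
If $M$ is invertible, then $f=\varepsilon^2+o(\varepsilon^2)$ on the sphere $(\varepsilon\theta,\varepsilon M^{-1}\theta,y_0)$. Corollary 3.3 shows that $f$ is twisted.

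Antisymmetrizing $u\cdot v$ times a small bump function, and rescaling, gives a smooth compactly supported $f_0$ with $M=I$. For any $f$ as above, $f+tf_0$ is twisted for all but at most three values of $t$. The twisted functions therefore contain a $C^2$-open dense set.

### 3.3 Constructing determinants

The first construction extends a trivialization across the nodal set. It uses the $N$th-root scaling of Hutter [4].

**Proposition 3.4 (Extending a frame).** If $\xi_f$ is trivial, then $f$ is one real backflow determinant.

*Proof.* Orthonormalizing a trivialization gives a continuous $Q:U_f\to O(N)$ with $Q(gx)=P_gQ(x)$. The function $\operatorname{sign}(f)\det Q$ is invariant and locally constant. After multiplying the first column by it, $\det Q=\operatorname{sign}(f)$. Put $\Phi=|f|^{1/N}Q$ on $U_f$ and $\Phi=0$ elsewhere. This map is continuous because $Q$ is bounded, and $\det\Phi=f$. ∎

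The second construction fixes $N-1$ orbitals and solves for the last. For $\alpha=1,2$, let $\Sigma_\alpha$ be the set where the coordinates $x_1^\alpha,\dots,x_N^\alpha$ take at most $N-2$ distinct values. Define $\Sigma_{\mathbb C}$ in the same way from $z_j=x_j^1+\mathrm i x_j^2$.

Taking at most $N-2$ values means that two different pairs of entries agree. Thus $\Sigma_\alpha$ is a finite union of linear subspaces of codimension two. Both $\Sigma_1\cap\Sigma_2$ and $\Sigma_{\mathbb C}$ are finite unions of linear subspaces of codimension four. These sets are $G$-invariant, and they are empty for $N\le2$.

**Proposition 3.5 (Completing a partial frame).** Let $f$ be continuous and antisymmetric.

1. If $f$ is real and vanishes near $\Sigma_1$, it is one real backflow determinant.
2. If $f$ is real and vanishes near $\Sigma_1\cap\Sigma_2$, it is a sum of two.
3. If $f$ is complex and vanishes near $\Sigma_{\mathbb C}$, it is one complex backflow determinant.

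The orbitals are smooth whenever $f$ is smooth.

*Proof.* Let $A_\alpha(x)$ be the $N\times(N-1)$ matrix with entries $(x_j^\alpha)^k$, $0\le k\le N-2$. Define its cofactor vector $m_\alpha$ by $\det[A_\alpha\mid b]=m_\alpha^{\mathsf T}b$. By the Vandermonde formula, $m_\alpha$ vanishes exactly on $\Sigma_\alpha$. Since $A_\alpha(gx)=P_gA_\alpha(x)$,
$$
m_\alpha(gx)=\operatorname{sgn}(g)P_gm_\alpha(x).
$$
For (1), append to $A_1$ the equivariant column $fm_1/|m_1|^2$. For (2), use
$$
f=\sum_{\alpha=1}^2\det\left[A_\alpha\ \middle|\ \frac{f\,m_\alpha}{|m_1|^2+|m_2|^2}\right].
$$
For (3), use the matrix with entries $z_j^k$, its cofactor vector $m$, and the column $f\overline m/|m|^2$. Each new column is defined to be zero where its denominator vanishes. It is then zero near that set, so continuity and smoothness are preserved. ∎

### 3.4 The cost of a forced zero

The first estimate bounds pointwise errors on a family of test manifolds. The sign $\operatorname{avg}_p$ denotes the uniform average over the parameter $p$.

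**Lemma 3.6 (Averaged Sobolev inequalities).** Let $(S,\iota)$ be a test manifold of dimension two or three, and let $W\supset\iota(S)$ be open. There is a smooth family of equivariant maps $\iota_p:S\to W$, indexed by a closed Euclidean ball, such that every continuous $e\in H^2(W)$ satisfies
$$
\operatorname{avg}_p\max_S|e\circ\iota_p|^2\le C\|e\|_{H^2(W)}^2 .\tag{1}
$$
If $\dim S=2$, then for every $\Lambda\ge2$,
$$
\operatorname{avg}_p\max_S|e\circ\iota_p|^2\le C\big(\log\Lambda\,\|e\|_{H^1(W)}^2+\Lambda^{-2}\|e\|_{H^2(W)}^2\big).\tag{2}
$$

*Proof.* The vector bundle $(S\times X)/\Gamma$ has compact base, so finitely many smooth sections span all its fibers. Regard them as equivariant maps $b_1,\dots,b_r:S\to X$. Put $\iota_p=\iota+\sum_jp_jb_j$, with $p$ in a closed ball so small that all images lie in $W$.

For each $s$, the linear map $p\mapsto\sum_jp_jb_j(s)$ is onto. By compactness, its smallest singular value is bounded below uniformly in $s$. For uniform $p$, the point $\iota_p(s)$ therefore has a density bounded uniformly in $s$. The chain rule and Fubini's theorem give, for smooth $e$,
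$$
\operatorname{avg}_p\|e\circ\iota_p\|_{H^j(S)}^2\le C\|e\|_{H^j(W)}^2,\qquad j=1,2.
$$
Inequality (1) follows from the embedding $H^2(S)\subset C(S)$.

For $u\in C_c^\infty(\mathbb R^2)$, split $\int|\widehat u(\omega)|\,d\omega$ at $|\omega|=\Lambda$. Apply Cauchy–Schwarz with
$$
\int_{|\omega|\le\Lambda}\frac{d\omega}{1+|\omega|^2}\le C\log\Lambda,
\qquad
\int_{|\omega|>\Lambda}\frac{d\omega}{|\omega|^4}\le C\Lambda^{-2}.
$$
This gives $\|u\|_\infty^2\le C(\log\Lambda\,\|u\|_{H^1}^2+\Lambda^{-2}\|u\|_{H^2}^2)$. A finite partition of unity transfers the bound to $S$, and averaging gives (2).

These estimates use $e$ only near the compact set $\bigcup_p\iota_p(S)$. On a neighborhood of that set, mollifications of a continuous $e\in H^2(W)$ converge uniformly and in $H^2$. This removes the smoothness assumption. ∎

The second estimate measures the cost of making a function vanish near a prescribed set.

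**Lemma 3.7 (Cutoffs).** Let $\Sigma\subset X$ be closed and $G$-invariant. There are smooth invariant functions $\eta_k:X\to[0,1]$, equal to one near $\Sigma$ and supported within distance $4^{-k}$ of it, with the following properties.

1. If $\Sigma$ is a finite union of linear subspaces of codimension two, then every $f\in H^2$ satisfies
$$
\|\eta_kf\|_{H^1}^2\le Ck^{-1}\|f\|_{H^2}^2,\qquad \|\eta_kf\|_{H^2}\le C4^{4k}\|f\|_{H^2}.
$$
2. Suppose $\Sigma$ is compact and its $r$-neighborhood has volume $O(r^4)$ as $r\to0$. Then $\eta_kf\to0$ in $H^2$ for every continuous $f\in H^2$.

*Proof.* Let $T_r$ be the open $r$-neighborhood of $\Sigma$. Define $\zeta_r$ by convolving the indicator of $T_{2r}$ with a standard radial mollifier of radius $r$. Then $\zeta_r=1$ on $T_r$, $\zeta_r=0$ outside $T_{3r}$, and $|\nabla^j\zeta_r|\le Cr^{-j}$. Set $r_i=4^{-i}$ and
$$
\eta_k=\frac1k\sum_{i=k+1}^{2k}\zeta_{r_i}.
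$$
The derivatives of different summands have disjoint supports.

For (1), apply $H^2(\mathbb R^2)\subset L^\infty$ on planes normal to each subspace, and $H^1(\mathbb R)\subset L^\infty$ on normal lines. Integrating over the other coordinates gives
$$
\int_{T_{3r}}|f|^2\le Cr^2\|f\|_{H^2}^2,\qquad \int_{T_{3r}}|\nabla f|^2\le Cr\|f\|_{H^2}^2 .
$$
Each of the $k$ summands contributes at most $Ck^{-2}\|f\|_{H^2}^2$ to $\|f\nabla\eta_k\|_2^2$. The other terms in $\|\eta_kf\|_{H^1}^2$ are at most $C4^{-k}\|f\|_{H^2}^2$. The $H^2$ bound follows from $\|\eta_k\|_{C^2}\le Cr_{2k}^{-2}$.

For (2), the volume bound gives
$$
\|\nabla^2\eta_k\|_2^2\le C/k,\qquad\|\nabla\eta_k\|_4^4\le C/k^3 .
$$
The function $f$ is locally bounded, so $\nabla f\in L^4_{\rm loc}$ by the Gagliardo–Nirenberg inequality. By Hölder's inequality, every Leibniz term containing a derivative of $\eta_k$ tends to zero in $L^2$. The remaining terms tend to zero because the support of $\eta_k$ has measure tending to zero. ∎

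### 3.5 The zero-variance criterion

**Theorem 3.8 (Approximation dichotomy).** Let $f\in H^2_a(\mathbb R)$ be continuous.

1. If $f$ is not twisted, it belongs to the $H^2$ closure of $\mathcal D_1^{\mathbb R}$.
2. If $f$ is twisted, then for all sufficiently small $\varepsilon>0$,
$$
e^{c/\varepsilon}\le\inf\big\{\|\varphi\|_{H^2}:\ \varphi\in\mathcal D_1^{\mathbb R},\ \|\varphi-f\|_{H^1}^2\le\varepsilon\big\}\le e^{C/\varepsilon}.
$$

*Proof of (1).* For $N\le2$, the bundle $\xi_f$ is orientable and has the nowhere-zero section $(1,\dots,1)$. It is therefore trivial, and Proposition 3.4 applies.

Let $N\ge3$, and choose a locally finite smooth triangulation of $B_f$. An orientable bundle of rank at least three with $w_2=0$ is trivial over the 2-skeleton. Since $\pi_2(SO(N))=0$, the trivialization extends over the 3-skeleton.

Let $L$ be the union of the closed simplices of the barycentric subdivision that miss the original 3-skeleton. Each corresponds to a chain of original simplices of dimension at least four, so $\dim L\le3N-4$. The complement $B_f\setminus L$ deformation retracts onto the 3-skeleton. Hence $\xi_f$ is trivial on $B_f\setminus L$.

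Enumerate the closed simplices of $L$, and let $L_j$ be their preimages in $U_f$. These sets are compact, invariant, and locally finite in $U_f$. Each is a finite union of smooth images of simplices of dimension at most $3N-4$, so Lemma 3.7(2) applies to it.

Fix $\varepsilon>0$. Starting from $f_0=f$, put $f_j=(1-\eta^{(j)})f_{j-1}$. Here $\eta^{(j)}$ is a cutoff for $L_j$, supported within distance $2^{-j}$ of it and chosen so that
$$
\|\eta^{(j)}f_{j-1}\|_{H^2}\le2^{-j}\varepsilon .
$$
The sequence converges pointwise and in $H^2$ to an antisymmetric $\varphi$ with $\|\varphi-f\|_{H^2}\le\varepsilon$.

The cutoff supports are locally finite in $U_f$, so $\varphi$ is continuous there. It is continuous at all other points because $|\varphi|\le|f|$. Finally, $B_\varphi\subset B_f\setminus L$, so $\xi_\varphi$ is trivial. Proposition 3.4 gives $\varphi\in\mathcal D_1^{\mathbb R}$.

*Proof of (2).* Take the test surface supplied by Proposition 3.2. Choose an open $W\supset\iota(S)$ on which $|f|\ge\kappa>0$, and apply Lemma 3.6. Every $\varphi\in\mathcal D_1^{\mathbb R}$ vanishes somewhere on each $\iota_p(S)$. If $\|\varphi-f\|_{H^1}^2\le\varepsilon$, inequality (2) therefore gives
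$$
\kappa^2\le C_0\big(\varepsilon\log\Lambda+\Lambda^{-2}\|\varphi-f\|_{H^2}^2\big).
$$
For small $\varepsilon$, take $\log\Lambda=\kappa^2/(2C_0\varepsilon)$. Then
$$
\|\varphi-f\|_{H^2}^2\ge\frac{\kappa^2}{2C_0}\exp\Big(\frac{\kappa^2}{C_0\varepsilon}\Big),
$$
and the triangle inequality gives the lower bound.

For the upper bound, apply Lemma 3.7(1) to $\Sigma_1$ with $k=\lceil C/\varepsilon\rceil$. The function $(1-\eta_k)f$ satisfies both norm bounds. It belongs to $\mathcal D_1^{\mathbb R}$ by Proposition 3.5(1). ∎

**Corollary 3.9 (Zero-variance criterion).** If the ground state $\psi$ is not twisted, then $V_1^{\mathbb R}(\delta)=0$ for every $\delta>0$. If it is twisted, then for all sufficiently small $\delta>0$,
$$
e^{c/\delta}\le V_1^{\mathbb R}(\delta)\le e^{C/\delta}.
$$

*Proof.* The class $\mathcal D_1^{\mathbb R}$ is closed under scalar multiplication. Since $|\,\|\varphi\|_2-1|\le\|\varphi-\psi\|_2$, normalizing an approximant close to $\psi$ in $L^2$ increases its Sobolev errors by at most a constant factor. Theorem 3.8 and Proposition 3.1 then give both upper bounds.

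For the lower bound, suppose $\mathcal E(\varphi)\le\delta$. After a choice of sign, $\|\varphi-\psi\|_{H^1}^2\le C\delta$. Theorem 3.8 gives $\|\varphi-\psi\|_{H^2}\ge e^{c/\delta}$, and the last inequality of Proposition 3.1 converts this into the variance bound. ∎

The average of $n$ independent local energies has variance $\operatorname{Var}(\varphi)/n$. For a twisted ground state and one real determinant with energy error at most $\delta$, even a unit standard error thus requires $n\ge e^{c/\delta}$.

### 3.6 Restoring zero variance

A second real determinant, or complex orbitals, raises the codimension of the exceptional set from two to four.

**Theorem 3.10 (Exact determinant counts).** The class $\mathcal D_2^{\mathbb R}$ is dense in $H_a^2(\mathbb R)$, and $\mathcal D_1^{\mathbb C}$ is dense in $H^2_a(\mathbb C)$. Smooth orbitals suffice in both cases. In particular,
$$
V_2^{\mathbb R}(\delta)=V_1^{\mathbb C}(\delta)=0\qquad\text{for all }\delta>0.
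$$
The class $\mathcal D_1^{\mathbb R}$ is dense in $H_a^2(\mathbb R)$ if and only if $\lfloor N_\uparrow/2\rfloor+\lfloor N_\downarrow/2\rfloor\le1$.

*Proof.* It suffices to approximate an antisymmetric $f\in C_c^\infty(X)$. Intersect $\Sigma_1\cap\Sigma_2$, or $\Sigma_{\mathbb C}$, with a closed centered ball containing the support of $f$. Lemma 3.7(2) gives smooth functions $(1-\eta_k)f$ that converge to $f$ in $H^2$ and vanish near the whole exceptional set. Proposition 3.5 represents them as required. Proposition 3.1 gives the statement about variance.

If the sum of floors is at least two, Example 1 supplies a twisted smooth target. Theorem 3.8(2) excludes it from the closure of $\mathcal D_1^{\mathbb R}$.

Otherwise $G$ is trivial, $S_2$, or $S_3$. In the first case, $\xi_f$ is trivial. In the others, $\{f>0\}\to B_f$ is a covering of degree one or three, on which $\xi_f$ becomes trivial. By transfer, an odd-degree covering is injective on mod 2 cohomology. Thus no $f$ is twisted, and Theorem 3.8(1) applies. ∎

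### 3.7 Consequences for other antisymmetric layers

The same test manifolds apply to fixed antisymmetric factors [12] and to neural Pfaffians [22].

**Proposition 3.11 (One fixed factor is insufficient).** Let $N_\uparrow\ge2$, and let $D:X\to\mathbb C$ be continuous and antisymmetric. The products $DJ\in H^2$, with $J$ continuous and $G$-invariant, are not dense in $H_a^2(\mathbb C)$.

*Proof.* Use the test sphere $(\theta,-\theta,x_3,\dots,x_N)$ with $\Gamma=\langle(12)\rangle$. Fix the other electrons at distinct points outside the closed unit ball. By compactness, finitely many antisymmetrized smooth bumps $f_1,\dots,f_r$ satisfy $\sum_j|f_j|^2\ge1$ on a neighborhood $W$ of this sphere.

For the family of Lemma 3.6, each map $D\circ\iota_p:S^2\to\mathbb C$ is odd. It has a zero by the Borsuk–Ulam theorem, and every product $DJ_j$ vanishes there. Inequality (1) gives
$$
1\le C\sum_j\|DJ_j-f_j\|_{H^2(W)}^2 .
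$$
At least one $f_j$ therefore cannot be approximated. ∎

For smooth $D$, radial mollification extends this conclusion to $J\in H^2_{\rm loc}$, since $W$ may be taken bounded.

A *real backflow Pfaffian* is a function $\operatorname{Pf}A$, where $A$ is continuous, real, skew-symmetric, and of even size $N+h$, with
$$
A(gx)=(P_g\oplus I_h)A(x)(P_g\oplus I_h)^{\mathsf T}.
$$

**Proposition 3.12 (Two real Pfaffians are necessary and sufficient).** Let $N_\uparrow\ge4$. Sums of two real backflow Pfaffians are dense in $H_a^2(\mathbb R)$, and single ones are not.

*Proof.* A determinant of even size equals $\operatorname{Pf}(\Phi\Omega\Phi^{\mathsf T})$ for a constant skew matrix $\Omega$ with Pfaffian one. For odd size, first replace $\Phi$ by $\Phi\oplus1$. Sufficiency follows from Theorem 3.10.

For necessity, let $S=S^2\times S^1$, with $S^1$ a unit circle in $\mathbb R^3$ centered at the origin. Place four equal-spin electrons at
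$$
(2\theta+\vartheta,\ 2\theta-\vartheta,\ -2\theta+\vartheta,\ -2\theta-\vartheta),
$$
and fix the others at distinct distant points. The two antipodal maps act as $(13)(24)$ and $(12)(34)$. The polynomial
$$
[(x_1-x_2)\cdot(x_3-x_4)]\,[(x_1-x_3)\cdot(x_2-x_4)]\,[(x_1-x_4)\cdot(x_2-x_3)]
$$
is antisymmetric in these four electrons and equals $4\cdot16\cdot12$ on the image. Multiply it by a cutoff that is symmetric in the four electrons, equals one near the image, and confines the others to separate distant balls. Antisymmetrization gives a smooth compactly supported $f$ with no zero on the image.

The group $\Gamma\cong(\mathbb Z/2)^2$ acts on the first four coordinates by its regular representation. In the ring $H^*(\mathbb{RP}^2\times\mathbb{RP}^1;\mathbb Z/2)=(\mathbb Z/2)[a,b]/(a^3,b^2)$,
$$
w(\xi_S)=(1+a)(1+b)(1+a+b),\qquad w_3(\xi_S)=a^2b\ne0 .
$$
A nondegenerate skew form on $\xi_S\oplus\mathbb R^h$ would give a complex structure by polar decomposition, and hence $w_3=0$. Every real backflow Pfaffian therefore vanishes somewhere on each $\iota_p(S)$. Applying (1) on a neighborhood where $|f|$ is bounded below shows that its $H^2$ distance from $f$ is at least a positive constant. ∎

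The resulting counts are as follows. The upper bound in the last row is due to Carleo and Rossi [12].

| Antisymmetric layer | Range | Least number of terms for $H^2$ density |
|---|---|---|
| Complex backflow determinant | All $N_\uparrow,N_\downarrow$ | 1 |
| Real backflow determinant | $\lfloor N_\uparrow/2\rfloor+\lfloor N_\downarrow/2\rfloor\le1$ | 1 |
| Real backflow determinant | $\lfloor N_\uparrow/2\rfloor+\lfloor N_\downarrow/2\rfloor\ge2$ | 2 |
| Real backflow Pfaffian | $N_\uparrow\ge4$ | 2 |
| Fixed complex factor times a symmetric function | $N_\uparrow\ge2,\ N_\downarrow=0$ | 2 |

## 4 An Exact Coulomb Witness

Example 1 concerns arbitrary smooth targets. This section shows that the obstruction also occurs for atomic ground states, at the smallest possible electron number.

Take one nucleus of charge $Z$ at the origin, with electrons $1,2$ of spin up and $3,4$ of spin down. The following result is used [16]. For large $Z$, the ground state $\psi_Z$ is a nondegenerate spin singlet. Up to sign, the rescaled function $Z^{-6}\psi_Z(\cdot/Z)$ converges in $L^2$ as $Z\to\infty$ to
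$$
\psi_\infty=a\,D_s(x_1,x_2)D_s(x_3,x_4)+b\sum_{\alpha=1}^3D_\alpha(x_1,x_2)D_\alpha(x_3,x_4),\qquad a,b\ne0 .
$$
Here $D_j(x,y)=e^{-|x|}\phi_j(y)-\phi_j(x)e^{-|y|}$, with hydrogenic orbitals
$$
\phi_s(x)=(1-|x|/2)e^{-|x|/2},\qquad\phi_\alpha(x)=x^\alpha e^{-|x|/2}.
$$
This is the spin-assigned form of the limiting mixture of $1s^22s^2$ and $1s^22p^2$. The ground-state eigenvalue is isolated by Zhislin's theorem [23].

Let $I=(Z_0,\infty)$ be the maximal interval of charges on which the bottom of the spectrum in this sector is a simple isolated eigenvalue.

**Theorem 4.1 (Beryllium-like ions).** The state $\psi_Z$ is twisted for all sufficiently large $Z$. It is also twisted for all $Z\in I$ outside a set with no accumulation point in $I$. For each such charge and all sufficiently small $\delta$,
$$
e^{c/\delta}\le V_1^{\mathbb R}(\delta)\le e^{C/\delta},\qquad V_2^{\mathbb R}(\delta)=V_1^{\mathbb C}(\delta)=0 .
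$$

*Proof.* Put $\iota(\theta)=(\theta,-\theta,2\theta,-2\theta)$. It satisfies $\iota(-\theta)=(12)(34)\iota(\theta)$. For $Z\in I$, the state $\psi_Z$ spans a one-dimensional real representation of $SO(3)$, so it is rotation invariant. It is therefore constant on every sphere $r\,\iota(S^2)$. By Corollary 3.3, one nonzero value on such a sphere proves that it is twisted.

For $r>0$ and $|\theta|=1$,
$$
D_s(r\theta,-r\theta)=0,\qquad D_\alpha(r\theta,-r\theta)=-2re^{-3r/2}\theta^\alpha .
$$
Consequently,
$$
\psi_\infty(\iota(\theta))=8be^{-9/2}\ne0 .
$$
The rescaled ground states are eigenfunctions of
$$
-\tfrac12\Delta-\sum_i\frac1{|x_i|}+\frac1Z\sum_{i<j}\frac1{|x_i-x_j|},
$$
with eigenvalues bounded as $Z\to\infty$. Near $\iota(S^2)$, the potentials are smooth with uniformly bounded derivatives. Interior elliptic estimates bound the normalized eigenfunctions in $C^1$ there, so their $L^2$ convergence is locally uniform. Thus $\psi_Z(\iota(\theta)/Z)\ne0$ for all large $Z$.

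Fix one such charge $Z_1$ and one point $x_*=\iota(\theta)/Z_1$. Near each $Z\in I$, analytic perturbation theory gives a nonzero eigenvector that is holomorphic in $Z$ as an $L^2$ function [18, Chapter VII]. Its mollified values at $x_*$ are holomorphic. By the same interior estimates, they converge to its value at $x_*$, locally uniformly in $Z$. That value is therefore holomorphic.

Its zeros do not depend on the local choice of eigenvector, and $Z_1$ is not a zero. The identity theorem and connectedness of $I$ show that the zeros have no accumulation point in $I$. At every other charge, $\psi_Z$ is twisted. Corollary 3.9 and Theorem 3.10 complete the proof. ∎

## 5 Discussion and Limitations

The lower bounds use only continuity, equivariance, and the form of the final layer. Greater width or depth, attention, Jastrow factors, and hidden fermions cannot remove them. The upper bounds concern expressivity and give no guarantee about network size or training. The two-determinant and complex constructions have smooth orbitals. The orbitals in Theorem 3.8(1) are only guaranteed to be continuous.

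The exponential law is asymptotic, and its constants depend on the target. It does not locate the accuracy at which the variance begins to grow in a particular computation. The sampling consequence concerns the ordinary sample mean. Estimators that clip large local energies introduce bias and require a separate analysis.

The criterion covers every simple isolated molecular ground state, but the obstruction has been evaluated here for only one Coulomb family. Theorem 4.1 does not decide the specific charge $Z=4$. Given nondegeneracy, it reduces neutral beryllium to showing that the wave function is nonzero at one configuration $(r\theta,-r\theta,2r\theta,-2r\theta)$.

## 6 Conclusion

One real backflow determinant can approach the exact ground-state energy. It can do so with vanishing variance exactly when the second Stiefel–Whitney class of the orbital bundle vanishes. Otherwise the optimal variance is exponential in the inverse energy error, as happens for beryllium-like ions of large charge. A second real determinant or complex orbitals removes the obstruction in every case.

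## References

1. D. Pfau, J. S. Spencer, A. G. D. G. Matthews, and W. M. C. Foulkes. Ab initio solution of the many-electron Schrödinger equation with deep neural networks. *Physical Review Research* 2, 033429, 2020.
2. J. Hermann, Z. Schätzle, and F. Noé. Deep-neural-network solution of the electronic Schrödinger equation. *Nature Chemistry* 12, 2020.
3. I. von Glehn, J. S. Spencer, and D. Pfau. A self-attention ansatz for ab-initio quantum chemistry. arXiv:2211.13672, 2022.
4. M. Hutter. On representing (anti)symmetric functions. arXiv:2007.15298, 2020.
5. N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
6. H. Ye, R. Li, Y. Gu, Y. Lu, D. He, and L. Wang. $\tilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167, 2024.
7. Z. Chen and J. Lu. Exact and efficient representation of totally anti-symmetric functions. arXiv:2311.05064, 2023.
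8. L. Fu. Fermi Sets: Universal and interpretable neural architectures for fermions. arXiv:2601.02508, 2026.
9. H. Huang, J. M. Landsberg, and J. Lu. Geometry of backflow transformation ansatze for quantum many-body fermionic wavefunctions. *Communications in Mathematical Sciences* 21, 2023.
10. A. Zweig and J. Bruna. Towards antisymmetric neural ansatz separation. arXiv:2208.03264, 2022.
11. J. Robledo Moreno, G. Carleo, A. Georges, and J. Stokes. Fermionic wave functions from neural-network constrained hidden states. *PNAS* 119, 2022.
12. G. Carleo and R. Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476, 2026.
13. F. R. Cohen and D. Handel. $k$-regular embeddings of the plane. *Proceedings of the AMS* 72, 1978.
14. B. White. Homotopy classes in Sobolev spaces and the existence of energy minimizing maps. *Acta Mathematica* 160, 1988.
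15. H. Brezis and T. Gallouët. Nonlinear Schrödinger evolution equations. *Nonlinear Analysis* 4, 1980.
16. G. Friesecke and B. D. Goddard. Explicit large nuclear charge limit of electronic ground states for Li, Be, B, C, N, O, F, Ne and basic aspects of the periodic table. *SIAM Journal on Mathematical Analysis* 41, 2009.
17. D. Bressanini, D. M. Ceperley, and P. J. Reynolds. What do we know about wave function nodes? In *Recent Advances in Quantum Monte Carlo Methods II*, 2002.
18. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
19. T. Kato. On the eigenfunctions of many-particle systems in quantum mechanics. *Communications on Pure and Applied Mathematics* 10, 1957.
20. J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.
21. R. Thom. Quelques propriétés globales des variétés différentiables. *Commentarii Mathematici Helvetici* 28, 1954.
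22. N. Gao and S. Günnemann. Neural Pfaffians: Solving many many-electron Schrödinger equations. *NeurIPS*, 2024.
23. G. Friesecke. The multiconfiguration equations for atoms and molecules: charge quantization and existence of solutions. *Archive for Rational Mechanics and Analysis* 169, 2003.
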